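# Online TRP on a Line: Beyond the $1+\sqrt2$ Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online traveling repairperson problem (TRP), a unit-speed server visits requests that arrive over time and pays the sum of their completion times. Since 2001, the best established lower bound on the deterministic competitive ratio has been $1+\sqrt2\approx2.414$, on the line and in general metrics alike. We raise it to $2.509$. The bound holds on a line, even when the algorithm is told beforehand the exact set of points at which requests will appear.

A lower bound of 3 was recently claimed through a construction on a half-line. We show that no such bound holds there, by giving a deterministic $2.94$-competitive half-line algorithm that uses no predictions. The previous upper bound was $2+\sqrt3\approx3.732$.

Finally, we show that 3 is the exact half-line answer to a more demanding question. An online server can keep its $k$-th completion time within a factor 3 of the best possible for all $k$ at once, and no smaller factor is achievable even offline.

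## 1 Introduction

In online TRP, a server starts at the origin of a metric space and learns of each request only when it arrives. Its cost is the sum of the times at which the requests are served. The basic question is how much an online algorithm must lose against an offline server that knows the whole input.

Guragain and Sharma [2026] asked what changes on a line when request locations are predicted. Their approach to both upper and lower bounds goes through the *half-line*, where the origin is an endpoint, and it examines the ratio of each request separately. This is sufficient for upper bounds. It is not sufficient for lower bounds, because requests served early can pay for a request served late. In particular, exhibiting one request with ratio above 3, as their lower-bound argument aims to do, does not bound the ratio of the sums. The later paper of Maharjan and Sharma [2026] still lists $1+\sqrt2$ as the best lower bound.

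This paper studies how much early requests can pay for late ones. The answer yields both a new lower bound and a new algorithm.

**Our Results.** Let $\theta^*\approx0.5092$ be the unique positive solution of
$$\ln\frac1\theta=\frac{2\theta}{1+\theta}.$$

- No deterministic algorithm on a line has competitive ratio below $2+\theta^*>2.509$. This holds with unit weights, with integer locations and arrival times, and with a perfect prediction of the set of request locations. It is also the best lower bound we know for general metrics. (**Section 3**)
- On a half-line, a deterministic algorithm without predictions is $2.94$-competitive. Hence the lower bound of 3 stated by Guragain and Sharma fails on the space in which it is constructed. (**Section 4**)
- On a half-line, a deterministic algorithm without predictions is 3-competitive for every $k$-th completion time simultaneously, and therefore for every monotone symmetric norm. For the simultaneous guarantee, the factor 3 is optimal whatever predictions are available. (**Section 5**)

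| Setting | Previous bound | This paper |
|---|---|---|
| Line or general metric, sum, lower bound | $2.414$ [Feuerstein and Stougie, 2001] | $\mathbf{2.509}$ |
| Half-line, sum, upper bound | $3.732$ [Guragain and Sharma, 2026] | $\mathbf{2.94}$ |
| Half-line, all $k$-th completion times | at most $3.732$ (implied by the same analysis) | **exactly 3** |

*Table 1: Deterministic competitive ratios.*

**Related Work.** Feuerstein and Stougie [2001] proved the lower bound $1+\sqrt2$ and gave a 9-competitive algorithm on a line. Later upper bounds are $5.83$ [Krumke et al., 2003], $5.429$ on a line [Bienkowski and Liu, 2019], $5.14$ [Hwang and Jaillet, 2018], $4$ [Bienkowski et al., 2021], and $3.877$ [Maharjan and Sharma, 2026]. The last algorithm interrupts its trips in response to new requests. For randomized algorithms, Krumke et al. proved a lower bound of $7/3$.

Location predictions were studied for online TSP by Gouleakis et al. [2023]. Guragain and Sharma [2026] carried them over to TRP, state a ratio of $3.732$ on a line with perfect predictions, and ask for stronger lower bounds.

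Our lower bound uses two earlier ideas. The threat of many requests appearing on the far side of the origin (Lemma 1) is due to Feuerstein and Stougie. Setting requests near the origin against a chain of more distant ones comes from Guragain and Sharma. What is new is an adaptive chain, spread over many scales, that makes every return to the origin too expensive in total cost.

Averaging over trip lengths is standard for latency problems [Goemans and Kleinberg, 1998; Krumke et al., 2003]. In Section 4 we turn it into a deterministic online stopping rule.

The benchmark of Section 5, the fastest route through $k$ requests, goes back to Blum et al. [1994]. It underlies offline all-norm routing [Golovin et al., 2008; Farhadi et al., 2021]. Ausiello et al. [2004] studied the online problem for a single quota fixed in advance.

## 2 Model, Definitions, and Notations

**Model.** The space is the line $\mathbb R$ or the half-line $[0,\infty)$, with origin $0$. An input $\mathcal R$ is a finite collection of requests. Request $j$ has a location $p_j$ and an arrival time $a_j\ge0$, and several requests may share both.

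The server's position $x(t)$ satisfies $x(0)=0$ and $|x(t)-x(t')|\le|t-t'|$. The completion time $C_j$ is the first $t\ge a_j$ with $x(t)=p_j$. An online algorithm learns of request $j$ at time $a_j$ and does not know the number of requests.

**Competitive Ratio.** Let $ON(\mathcal R)=\sum_jC_j$. Let $OPT(\mathcal R)$ be the minimum of this sum over offline routes, which must also respect arrival times. An algorithm is $\rho$-competitive if there is a constant $c$ such that $ON(\mathcal R)\le\rho\,OPT(\mathcal R)+c$ for all $\mathcal R$. Our upper bounds have $c=0$, and our lower bound allows any $c$.

**Prediction Model.** A perfect *set prediction* gives the algorithm the set $\{p_j:j\in\mathcal R\}$ at time 0. It does not reveal arrival times or the number of requests at each point. A *list prediction* gives one location per request and so also reveals these numbers. Theorem 1 holds under set predictions, and Theorem 4 holds under both kinds. Our algorithms use neither.

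## 3 2.509-Competitive Lower Bound on a Line

**Theorem 1 (lower bound).** *For every $\rho<2+\theta^*$ there is a finite set $P$ of points on the line such that no deterministic algorithm is $\rho$-competitive on the inputs whose set of locations is exactly $P$.*

**High-level Overview.** A $(2+\theta)$-competitive server must stay within distance $\theta t$ of the origin at time $t$. The adversary releases a *stream* of requests to the right, each at a distance equal to its arrival time. The offline server serves these on arrival, while the online server trails behind.

The adversary also releases a comparatively small group of *anchor* requests at the origin. The offline server can serve them early, at a cost that becomes negligible over time. The online server has two options. If it returns to the origin, it delays the pending stream requests by more than it has saved on the earlier ones. If it does not return, the stream slowly thins out and the waiting time of the anchors dominates.

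The stream must adapt to the server. The quantity $t+x(t)$ is the earliest time at which a server on the right can be back at the origin, and the stream advances only when this quantity grows. A server heading for the origin therefore receives no new requests on which to recover its loss.

### 3.1 The Construction

We may assume $\rho\ge2$. Fix $\theta\in(1/2,\theta^*)$ with $\rho<2+\theta$, and put $\kappa=1+\theta$. Since $\theta<\theta^*$,
$$\ln\frac1\theta+\frac{(1-\theta)^2}{2\kappa}-\frac\kappa2=\ln\frac1\theta-\frac{2\theta}{1+\theta}>0.$$
Hence we can fix $\varepsilon\in(0,1/2]$ such that
$$\mu:=\ln\frac1\theta+\frac{(1-\theta)^2}{2\kappa}-\frac{\kappa}{2(1-\varepsilon)}>0.$$
Choose, in this order, an integer $r\ge7$, a real $\alpha\in(0,1]$, and an integer $H>r$ such that
$$\frac{17}{\varepsilon}\le\frac\mu3\,r^{1-\varepsilon},\qquad 9\alpha^{1-\varepsilon}\Big(\frac r\varepsilon\Big)^{\varepsilon}\le\frac\mu3,\qquad \alpha H\ge36H^{1-\varepsilon}+\frac{12r}{\varepsilon}+1.\tag{1}$$
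Choose $\gamma\le(2+\theta-\rho)/2$ with $1/\gamma$ a positive integer. Let $P$ be the set of multiples of $\gamma$ in $[-H,H]$. All locations and arrival times will be multiples of $\gamma$, so rescaling makes them integers.

Every input in this section contains one *padding* request at each point of $P$, arriving at time 0. Its location set is thus exactly $P$. Suppose, for a contradiction, that $ON$ is $\rho$-competitive on such inputs.

**Lemma 1.** *On each such input, $|x(t)|\le\theta t$ for all $t\in[1/2,H]$.*

*Proof.* Let $t'\in(0,H]$ be a multiple of $\gamma$, and suppose $x(t')\ge0$; the other case is symmetric. Remove all requests arriving after $t'$, and add $W$ requests at $-t'$ arriving at time $t'$. The server's position at time $t'$ is unchanged, so $ON$ pays at least $W(2t'+|x(t')|)$.

An offline server that first goes to $-t'$ pays $Wt'$ plus an amount independent of $W$. Letting $W\to\infty$ gives $|x(t')|\le(\rho-2)t'$. Rounding $t$ down to a multiple of $\gamma$ now gives $|x(t)|\le(\rho-2)t+\gamma\le\theta t$ for $t\in[1/2,H]$. ∎

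Define
$$u(t)=t-x(t),\qquad v(t)=t+x(t).$$
Both functions are continuous and nondecreasing, and both vanish at 0.

Let $K$ be a large parameter. From now on, $O(1)$ denotes a quantity bounded independently of $K$; the bound may depend on the parameters already fixed. Put
$$g(y)=\frac K\varepsilon\,(1-y^{-\varepsilon})\qquad(y>0).$$
This function is increasing and $g(1)=0$. For integers $1\le i<K/\varepsilon$, let $v_i=g^{-1}(i)>1$.

The adversary simulates $ON$ and builds $\mathcal R$ from the padding as follows.

1. **Stream.** Let $t_i$ be the first time at which $v(t)=v_i$, and let $p_i$ be $t_i$ rounded up to a multiple of $\gamma$. Stream request $i$ arrives at time $p_i$ at location $p_i$.
2. **Anchors.** At time $r$, $\lceil\alpha K\rceil$ requests arrive at the origin.
3. **Stopping.** Let $T$ be the first time in $[r,H]$ at which the server is at the origin, or $T=H$ if there is none. Only the stream requests with $t_i\le T$ are released.

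Each decision depends only on the trajectory so far, so this defines a finite input.

Let $n\le K/\varepsilon$ be the number of stream requests. Sums over $i$ range over $1,\dots,n$. Since $v(t)\le2t$, every $t_i$ exceeds $1/2$. Using $v_i\le\int_i^{i+1}g^{-1}$ for $i<n$ and $v_n\le v(T)\le2H$, we get
$$\sum_iv_i\le\int_1^{v(T)}y\,g'(y)\,dy+O(1)\le\frac{K\,v(T)^{1-\varepsilon}}{1-\varepsilon}+O(1).\tag{2}$$

### 3.2 The Analysis

We first bound the offline cost.

**Lemma 2.** $\displaystyle OPT(\mathcal R)\le\sum_it_i+\frac K\varepsilon+3K\min\Big\{\alpha T,\frac r\varepsilon\Big\}+O(1).$

*Proof.* We have $\sum_ip_i\le\sum_it_i+K/\varepsilon$. Consider two routes.

The first moves right at unit speed up to the first multiple of $\gamma$ that is at least $T$, and then returns. It serves stream request $i$ at time $p_i$ and the anchors by time $2T+2\le3T$. The anchors cost at most $3\alpha KT+O(1)$.

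The second waits at the origin until time $r$, serves the anchors, and then moves right. Its cost on the stream and anchors exceeds $\sum_ip_i$ by $r(n+\lceil\alpha K\rceil)\le2rK/\varepsilon+O(1)$.

Either route can then serve the padding at cost $O(1)$. ∎

The next lemma is the core of the proof. It shows that a return to the origin causes a net loss on the stream, whatever the server did before.

**Lemma 3.** *If $x(T)=0$, then*
$$ON(\mathcal R)\ge(2+\theta)\sum_it_i+\mu KT^{1-\varepsilon}-\frac{14K}{\varepsilon}-O(1).$$

*Proof.* Here $u(T)=v(T)=T$ and $n=\lfloor g(T)\rfloor$. Let $F_i$ be the first time at which the server is at the point $t_i$. Since $p_i\ge t_i>0$, stream request $i$ is completed no earlier than $F_i$.

We have $F_i=t_i+u(F_i)$ and $2t_i=u(t_i)+v_i$. Therefore
$$\sum_iF_i-(2+\theta)\sum_it_i=\sum_iu(F_i)-\frac\kappa2\sum_iu(t_i)-\frac\kappa2\sum_iv_i.\tag{3}$$
For $s\in(0,T)$, define
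$$A(s)=|\{i:u(F_i)\ge s\}|,\qquad B(s)=|\{i:u(t_i)>s\}|.$$
Since $u(F_i)\ge0$ and $0\le u(t_i)\le T$,
$$\sum_iu(F_i)-\frac\kappa2\sum_iu(t_i)\ge\int_0^T\Big(A(s)-\frac\kappa2B(s)\Big)\,ds.\tag{4}$$

Fix $s\in[7,T)$. Let $\tau<T$ be the first time at which $u(\tau)=s$, and let $V=v(\tau)\le T$. As $\tau\ge s/2$, Lemma 1 applies at $\tau$ and places both $s$ and $V$ in $[(1-\theta)\tau,\kappa\tau]$. With $\beta=(1-\theta)/\kappa$, this gives
$$\beta s\le V\le\min\{T,\,s/\beta\}.\tag{5}$$
Since $1/2<\theta<0.51$, we have $\theta\beta>1/7$. Hence $\theta V\ge1$ and $g(\theta V)\ge0$.

*Bounding $B(s)$.* If $u(t_i)>s$, then $t_i>\tau$, so $v_i>V$ and $g(V)<i\le g(T)$. Thus
$$B(s)\le g(T)-g(V)+1.$$

*Bounding $A(s)$.* If $u(F_i)<s$, then $t_i\le F_i<\tau$. Lemma 1 at time $t_i$ gives $v_i\le\kappa t_i$, and at time $F_i$ it gives $t_i\le\theta F_i$. Hence
$$v_i\le t_i+\theta t_i\le\theta(F_i+t_i)=\theta\,v(F_i)\le\theta V,$$
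and so $i\le g(\theta V)$. Thus
$$A(s)\ge g(T)-g(\theta V)-1.$$

*Combining the bounds.* Put $y=V/T\le1$ and $L(z)=(z^{-\varepsilon}-1)/\varepsilon$. Then $g(T)-g(zT)=KT^{-\varepsilon}L(z)$ and $L(z)\ge\ln(1/z)$. Moreover,
$$L(\theta y)=\theta^{-\varepsilon}L(y)+L(\theta)\ge L(y)+\ln\frac1\theta.$$
Using $1-\kappa/2=(1-\theta)/2$ and then (5), we obtain
$$L(\theta y)-\frac\kappa2L(y)\ \ge\ \ln\frac1\theta+\frac{1-\theta}2\ln\frac1y\ \ge\ f(s),$$
where
$$f(s)=\ln\frac1\theta+\frac{1-\theta}2\max\Big\{0,\ln\frac{\beta T}s\Big\}.$$
Consequently $A(s)-\frac\kappa2B(s)\ge KT^{-\varepsilon}f(s)-2$ for $s\in[7,T)$. For $s<7$ we use the trivial bound $A(s)-\frac\kappa2B(s)\ge-n\ge-K/\varepsilon$.

Direct integration gives
$$\int_0^Tf(s)\,ds=T\Big(\ln\frac1\theta+\frac{(1-\theta)^2}{2\kappa}\Big),\qquad\int_0^7f(s)\,ds\le7(1+\ln T)\le\frac{7T^\varepsilon}{\varepsilon}.$$
So the right side of (4) is at least
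$$KT^{1-\varepsilon}\Big(\ln\frac1\theta+\frac{(1-\theta)^2}{2\kappa}\Big)-\frac{14K}\varepsilon-O(1).$$
Substituting this and (2), with $v(T)=T$, into (3) proves the lemma. ∎

*Proof of Theorem 1.* We distinguish two cases according to whether the server returns.

**Case 1: the server visits the origin during $[r,H]$.** Then $x(T)=0$. We have $\min\{\alpha T,r/\varepsilon\}\le(\alpha T)^{1-\varepsilon}(r/\varepsilon)^\varepsilon$ and $\rho<2+\theta<3$. Lemmas 2 and 3 give
$$ON(\mathcal R)-\rho\,OPT(\mathcal R)\ge K\Big(\mu T^{1-\varepsilon}-\frac{17}\varepsilon-9\alpha^{1-\varepsilon}\Big(\frac r\varepsilon\Big)^\varepsilon T^{1-\varepsilon}\Big)-O(1).$$
By (1) and $T\ge r$, this is at least $\mu K/3-O(1)$.

**Case 2: the server does not visit the origin during $[r,H]$.** The anchors alone give $ON(\mathcal R)\ge\alpha KH$. By Lemma 1, $t_i\le v_i/(1-\theta)\le3v_i$. By (2) and $v(H)\le2H$, it follows that $\sum_it_i\le12KH^{1-\varepsilon}+O(1)$. Lemma 2 then gives
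$$OPT(\mathcal R)\le K\Big(12H^{1-\varepsilon}+\frac{4r}\varepsilon\Big)+O(1).$$
By (1), $ON(\mathcal R)-\rho\,OPT(\mathcal R)\ge K-O(1)$.

In both cases the difference exceeds any fixed constant once $K$ is large. This contradicts the assumption that $ON$ is $\rho$-competitive. ∎

An algorithm may ignore its predictions, so the bound carries over to the model without them.

**Corollary 1.** *Every deterministic algorithm for online TRP on a line has competitive ratio at least $2+\theta^*>2.509$.*

## 4 2.94-Competitive Deterministic Algorithm on a Half-Line

Let $b_j=\max\{a_j,p_j\}$. No server can complete request $j$ before time $b_j$, so $OPT(\mathcal R)\ge\sum_jb_j$. Requests with $b_j=0$ are served at no cost, and we ignore them.

Like the algorithm of Guragain and Sharma, ours makes unit-speed round trips from the origin. The difference is that it chooses each turning point by checking a sum. Each trip is responsible for a *batch* of requests, and the server turns as soon as the batch as a whole is within budget.

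Consider a trip starting at time $T$, and measure time and distance in units of $T$. If the server turns at distance $d$, it does so at time $1+d$ and is back at time $1+2d$. Let $\mathcal B(d)$ consist of the requests with $b_j\le1+d$ that belong to no earlier batch. All of them are known at time $1+d$. For $j\in\mathcal B(d)$, define the charge
$$c_j(d)=\begin{cases}1+p_j&\text{if }a_j\le1+p_j\text{ and }p_j\le d,\\ 1+2d+p_j&\text{if }a_j\le1+p_j\text{ and }p_j>d,\\ 1+2d&\text{if }a_j>1+p_j.\end{cases}$$
Put
$$\Phi(d)=\sum_{j\in\mathcal B(d)}\big(c_j(d)-2.94\,b_j\big),\qquad d_0=\frac1{\sqrt2}.$$

> **Algorithm 1.** Wait at the origin until time $\min_jb_j$, which is recognized when it occurs. Then repeat:
> 1. Move right at unit speed.
> 2. Turn at the smallest $d\ge d_0$ with $\Phi(d)\le0$. The batch of this trip is $\mathcal B(d)$.
> 3. Return to the origin at unit speed.

We must show that a turning point exists. In this section let $\kappa=1.94$, and set
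$$q=\frac\kappa2-\frac1{2d_0}\approx0.2629,\qquad D=d_0\,e^{2(1-q)/\kappa}<1.512.$$

**Lemma 4.** *Every trip turns at some $d\in[d_0,D]$.*

*Proof.* We use induction over the trips. In the first trip, every request has $b_j\ge1$. In a later trip, let $d'\le D$ be the turning point of the preceding trip, in that trip's units. Every request not yet in a batch then has $b_j>(1+d')/(1+2d')>0.6$.

For the analysis only, draw $d$ at random. Give the point $d_0$ probability $q$, and use the density $\kappa/(2y)$ for $y\in(d_0,D]$. The total mass is 1 by the choice of $D$. For $y\in[d_0,D]$,
$$1+2\,\mathbb E\big[d\cdot\mathbf 1_{d\le y}\big]=1+2qd_0+\kappa(y-d_0)=\kappa y.$$
Since $0.6\kappa>1$, it follows that
$$1+2\,\mathbb E\big[d\cdot\mathbf 1_{d\le y}\big]\le\kappa y\quad\text{for all }y\ge0.6,\qquad1+2\,\mathbb E[d]=\kappa D<2.94.\tag{6}$$
We show that every request $j$ not yet in a batch contributes at most 0 to $\mathbb E[\Phi(d)]$.

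**Case 1: $b_j\le1+d_0$ and $a_j\le1+p_j$.** The request always belongs to $\mathcal B(d)$. By (6) and $p_j\le b_j$,
$$\mathbb E[c_j(d)]=p_j+1+2\,\mathbb E\big[d\cdot\mathbf 1_{d<p_j}\big]\le b_j+\kappa b_j=2.94\,b_j.$$

**Case 2: $b_j\le1+d_0$ and $a_j>1+p_j$.** Again the request always belongs to $\mathcal B(d)$. Here $b_j>1$, so $\mathbb E[c_j(d)]=\kappa D<2.94\,b_j$.

**Case 3: $b_j>1+d_0$.** The request belongs to $\mathcal B(d)$ exactly when $d\ge b_j-1$. If this event has probability zero, there is nothing to prove. Otherwise, the conditional density of $d$ is decreasing on $[b_j-1,D]$, so the conditional mean of $d$ is at most $(b_j-1+D)/2$. Since $c_j(d)\le1+2d+b_j$, the conditional mean of $c_j(d)$ is at most $2b_j+D$. This is below $2.94\,b_j$, because $0.94(1+d_0)>1.6>D$.

Thus $\mathbb E[\Phi(d)]\le0$, and some $d\in[d_0,D]$ has $\Phi(d)\le0$. The function $\Phi$ is right-continuous, so there is a smallest such $d$. ∎

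**Theorem 2.** *On a half-line, Algorithm 1 satisfies*
$$ON(\mathcal R)\le2.94\sum_j\max\{a_j,p_j\}\le2.94\,OPT(\mathcal R).$$

*Proof.* The starting times of the trips grow geometrically, so every request belongs to exactly one batch. Consider a trip that turns at $d$, and a request $j\in\mathcal B(d)$. We check that $C_j\le c_j(d)$.

- If $a_j\le1+p_j$ and $p_j\le d$, the server is at $p_j$ at time $1+p_j\ge a_j$.
- If $a_j\le1+p_j$ and $p_j>d$, then $p_j\le1+d\le d_0(1+2d)$, where the last inequality is equivalent to $d\ge d_0$. The next trip starts at time $1+2d$ and goes at least to distance $d_0(1+2d)$. It therefore reaches $p_j$ at time $1+2d+p_j$.
- If $a_j>1+p_j$, then $a_j\le1+d$ gives $p_j<d$. The request has arrived by the time of the turn, so it is served by time $1+2d$.

Since $\Phi(d)\le0$, the completion times in this batch sum to at most $2.94\sum_{j\in\mathcal B(d)}b_j$. Adding over all batches proves the theorem. ∎

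## 5 Optimal 3-Competitive Algorithm for All Completion Times on a Half-Line

Algorithm 1 lets some requests be late because others are early. We now ask for a guarantee that allows no such averaging.

Let $ON_k$ be the $k$-th smallest completion time of the online server. Let $\tau_k$ be the earliest time by which any offline route can serve $k$ requests, where the route may depend on $k$. The bounds $ON_k\le\rho\tau_k$ for all $k$ imply ratio $\rho$ for every monotone symmetric norm of the completion times, including the sum and the maximum.

A route that finishes by time $t$ serves only requests that have arrived by time $t$. So at time $\tau_k$ the algorithm knows $\tau_k$ and can fix a set $S_k$ of $k$ requests that some route serves by then. (We place no restriction on computation time.) Let $h_k\le\tau_k$ be the rightmost location in $S_k$.

Consider a trip starting at time $T$. Call request $j$ *missed* if $a_j>T+p_j$, that is, if it arrives after the outward leg would pass it. Call $k$ *clean* if $S_k$ contains no missed request.

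> **Algorithm 2.** Wait at the origin until the smallest positive $\tau_k$. Then repeat, with $T$ denoting the starting time of the trip:
> 1. Move right at unit speed.
> 2. Turn at the smallest distance $d\ge T$ such that every clean $k$ with $\tau_k\le d+T/2$ has $h_k\le d$.
> 3. Return to the origin at unit speed.

The test for distance $d$ is made at time $T+d$, when all the information it needs is available. It fails only on finitely many intervals of the form $[\tau_k-T/2,h_k)$, so the turning point exists.

**Theorem 3.** *On a half-line, Algorithm 2 satisfies $ON_k\le3\tau_k$ for every $k$.*

*Proof.* If $\tau_k=0$, then $ON_k=0$. Otherwise there is a trip, starting at $T$ and ending at $T'=T+2d$, with
$$T/2<\tau_k\le T'/2=d+T/2.$$
For any clean $\ell$ with $\tau_\ell\le d+T/2$, the turning rule gives $h_\ell\le d$. The outward leg then passes every request of $S_\ell$ at or after its arrival, so
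$$ON_\ell\le T+\tau_\ell.\tag{7}$$

**Case 1: $k$ is clean.** By (7), $ON_k\le T+\tau_k<3\tau_k$.

**Case 2: $S_k$ contains a missed request $j$.** Take a route that serves $S_k$ by time $\tau_k$. It serves $j$ at some time $s$ with $T+p_j<s\le\tau_k$. In particular, $\tau_k>T$. It also visits $h_k$ at some time $s'\le\tau_k$.

If $s'\ge s$, then $h_k\le p_j+s'-s<\tau_k-T$. If $s'<s$, then $s\ge2h_k-p_j$, and adding $s>T+p_j$ gives $h_k<s-T/2$. In either situation,
$$h_k<\tau_k-T/2\le d.$$
All of $S_k$ has arrived by time $\tau_k<T+d$. Hence the return leg serves whatever remains of $S_k$, and $ON_k\le T'$. If $T'\le3\tau_k$, we are done.

Suppose instead that $T'>3\tau_k$, and put $e=(3\tau_k-T)/2$. Then $T<\tau_k<e<d$. The server did not turn at $e$, so there is a clean $\ell$ with $\tau_\ell\le e+T/2=3\tau_k/2$ and $h_\ell>e$. Since $\tau_\ell\ge h_\ell>\tau_k$, we have $\ell>k$. By (7),
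$$ON_k\le ON_\ell\le T+\tfrac32\tau_k<3\tau_k.\qquad∎$$

The matching lower bound uses a fixed input, so no prediction can help against it. The input sets requests at the origin against a geometric chain, in the spirit of the constructions of Guragain and Sharma [2026] and Farhadi et al. [2021].

**Theorem 4.** *For every $\rho<3$ there is a half-line input on which no route, online or offline, has its $k$-th completion time at most $\rho\tau_k$ for all $k$.*

*Proof.* Choose $\lambda>1$ with $3/\lambda^2>\rho$, and let $z_i=\lambda^i$. Choose $M\ge2$ with $(\lambda-1)z_M\ge3$, and choose $N>M$ with $z_N\ge2z_M$. Let $m=N-M+1$.

At time 0, release $m$ requests at each of $z_0,\dots,z_M$ and one request at each of $z_{M+1},\dots,z_N$. At time 3, release $m$ requests at the origin. Let $s_i$ be the total number of requests at $z_0,\dots,z_i$. Moving right at once, or first waiting for the requests at the origin, shows that
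$$\tau_{s_i}\le z_i,\qquad\tau_{s_i+m}\le3+z_i.\tag{8}$$

Suppose a route meets all the bounds. Since $\tau_1=1$, it visits $z_0$ before time 3. Let $T\ge3$ be the time at which it serves the requests at the origin. Let $z_i$ be the rightmost request location it visits before $T$. Then $T\ge2z_i$.

**Case 1: $i<N$.** Take $k=s_i+m+1$. The $k$-th completion requires reaching $z_{i+1}$, so it occurs no earlier than $T+z_{i+1}\ge3z_i$. If $i+2\le M$, then $k\le s_{i+2}$, and (8) gives $\tau_k\le\lambda^2z_i$. Otherwise $i+1\ge M$, and $k\le s_{i+1}+m$ gives $\tau_k\le3+z_{i+1}\le\lambda^2z_i$. The ratio is at least $3/\lambda^2>\rho$.

**Case 2: $i=N$.** Take $k=s_N+1=s_M+m$. The $k$-th completion occurs at time $T\ge4z_M$, whereas (8) gives $\tau_k\le3+z_M\le\lambda z_M$. The ratio is at least $4/\lambda>\rho$.

Both cases contradict the assumption. ∎

## 6 Concluding Remarks

We have raised the deterministic lower bound for online TRP from $1+\sqrt2$ to $2.509$, even when the set of request locations is known. On a half-line, the optimal factor is exactly 3 when every $k$-th completion time must be protected, and strictly below 3 for their sum.

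We have not determined the optimal ratio for the sum. On a line, a gap remains between $2.509$ and the upper bound $3.877$ of Maharjan and Sharma. On a half-line, the ratio lies between 2 and $2.94$. The bound 2 follows by forcing a visit to the origin at some time $t>0$ and then releasing many requests at distance $t$.

Theorem 1 does not cover list predictions, because Lemma 1 needs the number of requests to be hidden. Whether knowing how many requests will arrive at each location allows a ratio below $2+\theta^*$ on a line remains open.
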